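# Can Randomized Velocities Restore Stationarity in Normalized Consistency Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalizing each sampled correction can push a consistency model off its exact flow map. We ask whether this drift can be removed by randomizing the sampled velocity with a rule that sees the current sample but neither the data law nor the model. We study the conditional update field in the differential limit, on the linear Gaussian path, for data in the unit ball of $\mathbb R^d$. The cost of a rule is its spread, the largest median size of its perturbation in any direction. When the normalization floor is zero, an explicit rule makes the exact map stationary for every data law and in every dimension. It can be made bounded and mean-preserving. The least spread that keeps the field below $\varepsilon$ for every data law is then $\Theta(\sqrt{\min\{d,\log(1/\varepsilon)\}})$. At every positive floor, no rule is exact and the least spread is $\Theta(\varepsilon^{-1/3})$, so Gaussian noise is optimal up to a constant. The lower bounds hold at every interior space–time point and require no moment or continuity assumption on the rule.

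## 1 Introduction

Suppose that a noisy observation leaves posterior mass 80% at $+1/4$ and 20% at $-1$. The posterior mean is $m=0$, but the sign of the sampled deviation $Y-m$ has mean $0.6$, so a fully normalized update moves the exact map. Now add uniform noise on $[-2,2]$ before taking the sign. The expected sign given $Y$ becomes $(Y-m)/2$, which averages to zero. This repair works for every law on $[-1,1]$ and uses no knowledge of that law.

Consistency training poses a harder version of this problem. Its corrections are vectors, they pass through an unknown Jacobian, and they are scored by the pseudo-Huber gradient $u/\sqrt{\|u\|^2+\tau^2}$ (Song and Dhariwal, 2024; Geng et al., 2025). Anonymous (2026) call $\tau$ the *floor*. They prove that stationarity at all positive floors is equivalent to *radial balance*, which means cancellation among corrections of each magnitude, and they give a smooth law that violates it. Their preservation result assumes conditionally symmetric velocities. Their symmetrizing intervention reflects each sample about the true marginal velocity, which a learner does not know. Their image comparison uses zero floor, a case their criterion does not cover.

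We determine how far their preservation result can be extended by redesigning the sampled velocity without an oracle. For bounded data and zero floor, the symmetry assumption on the velocity can be removed by one fixed randomization (Section 4). At any positive floor this is impossible, so no such rule produces radial balance for all data laws (Section 6). In both cases we find the amount of noise needed for a given accuracy, up to universal constants (Theorem 1).

The lower bounds are witnessed by actual flow maps. We show that a small change in the data law can give the exact map a nearly arbitrary local metric while barely changing the posterior (Section 5). This turns stationarity into scalar constraints in every direction. At zero floor these constraints can be met exactly, but only if the spread grows like $\sqrt d$ (Section 7). All results concern conditional fields in the differential limit.

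## 2 Related work

Heilmann and Ochs (2026) identify the conditional geometric median as the target of flow matching with an unsquared Euclidean loss. Anonymous (2026) characterize stationarity for a fixed law of corrections. We optimize over the laws that can be produced without knowing the data distribution. Self-distillation and multi-sample targets also change the correction law (Kim et al., 2026; Wang et al., 2024). They use a learned velocity or further data, so they lie outside our class of rules.

**Relation to dithering.** Adding noise before a nonlinearity is an established way to reduce its bias. Chen et al. (2020a) use it to bring medians toward means, and Chen et al. (2020b) use Gaussian noise before norm clipping. For coordinatewise signs, Tang et al. (2023) obtain polynomial bias bounds, and exact unbiasedness under uniform noise. Our opening example and our upper bound at positive floors follow these works. The new parts are the two lower bounds and the zero-floor rules. These rules are not additive, and they cancel a full vector normalization for every Jacobian at once.

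**Classical tools.** Our exact rule produces angular symmetry in the sense of Liu (1990), and the proofs use the related halfspace symmetry of Zuo and Serfling (2000). Tilting a random direction toward the input is familiar from local privacy (Duchi et al., 2018). Osband's principle, discussed by Gneiting (2011), suggested seeking expected scores that are affine in the data point. We also use the heat-flow transport of Kim and Milman (2012) and the hemispherical transform (Groemer, 1996).

## 3 The randomized update and its cost

Let $Y$ take values in the unit ball of $\mathbb R^d$, let $Z\sim N(0,I)$ be independent of it, and put $X_t=(1-t)Z+tY$. Fix a condition $z=(x,t)$ with $0<t<1$. Write $\pi$ for the posterior of $Y$ given $X_t=x$ and $m$ for its mean. The usual sampled velocity is $(Y-x)/(1-t)$, and the marginal velocity is $v=(m-x)/(1-t)$. The *exact map* $f_*$ follows $v$ to time one.

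**Rules.** A *rule* draws a surrogate $W\in\mathbb R^d$ given $(z,Y)$ and uses the velocity $(W-x)/(1-t)$. It may be any measurable kernel and may depend on $d$ and $\tau$. It may not depend on the data law or the model. The network input $X_t$ is unchanged. We write $\mathbb E_y$ for expectation given $Y=y$ and $\mathbb E_\pi$ when $Y\sim\pi$. A rule is *mean-preserving* if $\mathbb E_yW=y$ for all $y$, in which case it leaves the expected squared-loss update unchanged.

For a $C^1$ map $f$, the sampled correction is

$$
\partial_tf+D_xf\,\frac{W-x}{1-t}=b+A(W-m),\qquad b=\partial_tf+D_xf\,v,\quad A=\frac{D_xf}{1-t}.
$$

Put $\psi_\tau(u)=u/\sqrt{\|u\|^2+\tau^2}$, with $\psi_0(0)=0$. As in Anonymous (2026), the *conditional field* is

$$
B_\tau(f;z)=\mathbb E_\pi\,\psi_\tau\big(b+A(W-m)\big). \tag{1}
$$

The exact map has $b=0$. The *worst-case field* of a rule at $z$ is the supremum of $\|B_\tau(f_*;z)\|$ over data laws on the unit ball whose exact map is $C^1$ near $z$.

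**Spread.** Very large noise makes every field small, including the useful response to model error. We therefore charge for noise. A rule has *spread at most* $\sigma$ at $z$ if

$$
\Pr\nolimits_y\big(|\theta^\top(W-y)|\le\sigma\big)\ge\tfrac12\qquad\text{whenever }\|y\|\le1,\ \|\theta\|=1.
$$

By Markov's inequality, a lower bound on spread also bounds directional second moments from below.

**Theorem 1** (Cost of preservation). *Fix $d\ge1$, $\tau\ge0$ and a condition $z$ with $0<t<1$. Let $\sigma_\tau(\varepsilon)$ be the infimum of all $\sigma\ge1$ for which some rule has spread at most $\sigma$ and worst-case field at most $\varepsilon$ at $z$. For $0<\varepsilon\le1/2$,*

$$
\sigma_0(\varepsilon)\asymp\sqrt{\min\{d,\log(1/\varepsilon)\}},\qquad\qquad \sigma_\tau(\varepsilon)\asymp\varepsilon^{-1/3}\quad(\tau>0).
$$

*Moreover, $\sigma_0(0)\asymp\sqrt d$, while for $\tau>0$ every rule has a positive worst-case field. The implied constants are universal. The upper bounds are attained by bounded, mean-preserving rules that do not depend on $z$.*

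Unless stated otherwise, $c$ and $C$ denote positive universal constants.

## 4 Stationarity at zero floor

At zero floor, only the direction of a correction matters. We construct a rule under which the direction from the unknown mean to the surrogate is uniform.

**Proposition 2** (An exact rule). *Given $y$, draw a unit vector $\omega$ with density $1+y^\top\omega/2$ relative to the uniform law. Independently draw $R\ge0$ with $\Pr(R\le r)=(r/(r+2))^d$, and set $W=R\omega$. For every law $\pi$ on the unit ball with mean $m$, the vector $(W-m)/\|W-m\|$ is uniform on the sphere. Hence $\mathbb E_\pi\psi_0(A(W-m))=0$ for every matrix $A$.*

*Proof.* Let $s_d$ be the area of the unit sphere. Given $y$, the density of $W$ is

$$
p_y(w)=\frac{d\,(2+y^\top w/\|w\|)}{s_d\,(2+\|w\|)^{d+1}}.
$$

This is affine in $y$, so the density under $\pi$ is $p_m$. For a unit vector $\theta$, direct differentiation gives

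$$
\ell^{d-1}p_m(m+\ell\theta)=\frac1{s_d}\,\frac{\partial}{\partial\ell}\left(\frac{\ell}{2+\|m+\ell\theta\|}\right)^{d}
$$

for almost every $\ell>0$. The integral over $\ell$ is $1/s_d$ in every direction. The last claim follows because $w\mapsto\psi_0(Aw)$ is odd and depends only on direction. □

This surrogate has an infinite mean, although its score is bounded. To modify it, we use the identity $\psi_0(u)=\sqrt{\pi/2}\;\mathbb E[G\operatorname{sign}(G^\top u)]$ for a standard Gaussian vector $G$. It shows that

$$
\mathbb E\operatorname{sign}\big(\theta^\top(W-m)\big)=0\ \text{ for all }\theta\quad\Longrightarrow\quad\mathbb E\,\psi_0\big(A(W-m)\big)=0\ \text{ for all }A. \tag{2}
$$

The implication also holds for finite signed measures.

**Proposition 3** (Preservation and uniqueness without symmetry). *For every $d$ there is a bounded, mean-preserving rule of spread at most $10\sqrt d$ such that, for every data law on the unit ball, every $C^1$ map $f$ and every condition with $0<t<1$,*

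$$
B_0(f;z)=0\quad\Longleftrightarrow\quad\partial_tf+D_xf\,v=0\ \text{ at }z.
$$

*Proof.* Appendix A.1 alters the tail of the rule in Proposition 2. The result is bounded and mean-preserving, has the stated spread, and satisfies the premise of (2) for every $\pi$. It also gives positive probability to every nonempty open subset of the ball of radius two. Thus $b=0$ implies $B_0=0$.

For the converse we adapt the monotonicity argument of Anonymous (2026, Proposition 4). Let $b\ne0$ and $U=A(W-m)$. Then

$$
b^\top B_0=\mathbb E\,b^\top[\psi_0(b+U)-\psi_0(U)].
$$

The integrand is nonnegative because $\psi_0$ is a subgradient of the norm. It is positive when $\|U\|<\|b\|$ and $b^\top U\le0$. This event contains an open half-ball of values of $W$ at $m$, so it has positive probability. □

If an exponentially small field is acceptable, the dependence on dimension disappears. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\operatorname{clip}$ denote projection onto $[-1,1]$.

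**Proposition 4** (A dimension-free rule). *Fix $\lambda\ge1$. Given $y$, draw $G$ with density $1+\operatorname{clip}(y^\top g/\lambda)$ relative to $N(0,I)$. Independently draw $T\sim\mathrm{Exp}(1)$, and set $W=\lambda G/T$. This rule has spread at most $3\lambda$, and*

$$
\|\mathbb E_\pi\psi_0(A(W-m))\|\le e^{-\lambda^2/2}
$$

*for every matrix $A$ and every law $\pi$ on the unit ball with mean $m$.*

*Proof.* First omit the clipping, which gives a signed measure. Under it,

$$
\mathbb E_y\operatorname{sign}(\theta^\top W-s)=\mathbb E[1-2\Phi(Ts/\lambda)]+\frac{2\theta^\top y}{\lambda}\,\mathbb E\phi(Ts/\lambda)=\frac2\lambda(\theta^\top y-s)\,\mathbb E\phi(Ts/\lambda). \tag{3}
$$

The second equality uses $\mathbb EF(T)=F(0)+\mathbb EF'(T)$. At $s=\theta^\top m$, the right side averages to zero under $\pi$. By (2), the field of the signed measure vanishes. With $N$ standard normal, clipping changes the density in $L^1$ by at most

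$$
\mathbb E(|N|/\lambda-1)_+\le2\phi(\lambda)/\lambda\le e^{-\lambda^2/2}.
$$

Since $\|\psi_0\|\le1$, this bounds the field.

The tilt is odd, so $|\theta^\top G|$ has the law of $|N|$. Hence $\Pr_y(|\theta^\top W|>2\lambda)\le\mathbb E|N|/2<0.4$, which gives the spread. □

Equation (3) also shows that the useful signal survives. For $|s|\le1$, the scalar response to an error $\theta^\top m-s$ has slope of order $1/\lambda$, while the spurious field is exponentially small in $\lambda^2$.

## 5 From exact maps to scalar constraints

The preceding rules work for every pair $(\pi,A)$. This appears to be more than stationarity requires, because the posterior at one condition determines the data law and therefore the exact Jacobian. The dependence is so discontinuous, however, that a rule cannot exploit it.

**Proposition 5** (Free choice of the exact metric). *Fix $z$, an absolutely continuous law $\pi$ on the unit ball, and a positive semidefinite matrix $\Sigma$. There are smooth data densities, compactly supported in the open unit ball, with the following properties. Their exact maps are smooth near $z$, their posteriors $\pi_k$ converge to $\pi$ in total variation, and their matrices $A_k=D_xf_*(z)/(1-t)$ satisfy $A_k^\top A_k\to\Sigma$.*

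The proof in Appendix A.2 inserts small ripples in the density where the trajectory through $z$ ends.

**Corollary 6** (Scalar constraints). *Suppose that a rule has worst-case field at most $\varepsilon$ at $z$. Let $\pi$ be an absolutely continuous law on the unit ball with mean $m$, and let $\|\theta\|=1$.*

1. *If $\tau>0$, then $|\mathbb E_\pi\psi_L(\theta^\top(W-m))|\le\varepsilon$ for every $L>0$.*
2. *If $\tau=0$ and $\Pr_\pi(\theta^\top W=\theta^\top m)=0$, then $|\mathbb E_\pi\operatorname{sign}(\theta^\top(W-m))|\le\varepsilon$.*

*Proof.* Apply Proposition 5 with $\Sigma=\alpha^2\theta\theta^\top$, where $\alpha=\tau/L$ in the first case and $\alpha=1$ in the second. The score commutes with orthogonal maps. The norm of the field is therefore unchanged when $A_k$ is replaced by $(A_k^\top A_k)^{1/2}$, which tends to $\alpha\theta\theta^\top$. The posterior means tend to $m$, and replacing $\pi_k$ by $\pi$ in the expectation costs $o(1)$. Bounded convergence gives both claims. □

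## 6 A lower bound at every positive floor

By Corollary 6, a rule that works at one positive floor must meet scalar constraints at all positive floors. Mixtures of two fixed laws make these constraints incompatible.

**Proposition 7** (Cubic barrier). *Let $\tau>0$ and $\sigma\ge1$. Every rule has a positive worst-case field, and every rule of spread at most $\sigma$ has worst-case field at least $c\sigma^{-3}$. The rule $W=y+\sigma G$, with $G\sim N(0,I)$, has spread at most $\sigma$ and worst-case field at most $\sigma^{-3}$.*

*Proof.* Let $\varepsilon$ be the worst-case field. Fix a unit vector $\theta$ and absolutely continuous laws $\pi_\pm$ on the unit ball with means $\pm\theta/2$. Let $\nu_\pm$ be the corresponding laws of $\theta^\top W$, and put $\nu=(\nu_++\nu_-)/2$ and $\mu=\nu_+-\nu_-$. For $|p|\le1/2$, the mixture with weights $1/2\pm p$ has mean $p\theta$. Hence

$$
F(p,L)=\int\psi_L(w-p)\,(\nu+p\mu)(dw)\qquad\text{satisfies}\qquad|F(p,L)|\le\varepsilon.
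$$

Take $L\ge2$. Homogeneity gives $|\partial_w^j\partial_L^k\psi_L(w)|\le CL^{-j-k}$ for $j+k\le5$. Taylor's theorem and equivalence of norms on polynomials give, for functions on $[-1/2,1/2]$,

$$
|g^{(j)}(0)|\le C\big(\sup|g|+\sup|g^{(j+2)}|\big),\qquad j=1,3. \tag{4}
$$

Now

$$
\partial_p^jF=(-1)^j\left[\int\psi_L^{(j)}(w-p)\,(\nu+p\mu)(dw)-j\int\psi_L^{(j-1)}(w-p)\,\mu(dw)\right].
$$

In particular $|\partial_p^5F|\le CL^{-4}$, and (4) with $j=3$ yields

$$
\left|\int\psi_L'''\,d\nu-3\int\psi_L''\,d\mu\right|\le C(\varepsilon+L^{-4}). \tag{5}
$$

Varying the floor gives a second relation. The score satisfies $\psi_L''=-\partial_L^2\psi_L+L^{-1}\partial_L\psi_L$, so

$$
g(p):=\int\psi_L''(w-p)\,(\nu+p\mu)(dw)=-\partial_L^2F+L^{-1}\partial_LF.
$$

Central differences at $L-1,L,L+1$ give $|\partial_L^2F|\le4\varepsilon+CL^{-4}$ and $|\partial_LF|\le\varepsilon+CL^{-3}$. Thus $|g|\le C(\varepsilon+L^{-4})$. Also $|g'''|\le CL^{-4}$, so (4) with $j=1$ yields

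$$
\left|\int\psi_L'''\,d\nu-\int\psi_L''\,d\mu\right|\le C(\varepsilon+L^{-4}). \tag{6}
$$

Eliminating $\mu$ from (5) and (6) leaves $|\int\psi_L'''\,d\nu|\le C(\varepsilon+L^{-4})$.

On the other hand,

$$
\psi_L'''(w)=-3L^{-3}\chi(w/L),\qquad\chi(s)=\frac{1-4s^2}{(1+s^2)^{7/2}}.
$$

The minimum of $\chi$, attained at $s^2=3/4$, exceeds $-1/3$, and $\chi\ge2/3$ on $[-1/5,1/5]$. The spread bound gives $\nu(|w|\le\sigma+1)\ge1/2$. For $L\ge5(\sigma+1)$ we therefore have $\int\chi(w/L)\,d\nu\ge1/6$, and

$$
\tfrac12L^{-3}\le C(\varepsilon+L^{-4}).
$$

Taking $L=\max\{5(\sigma+1),4C\}$ proves the lower bound. For an arbitrary rule, $\nu(|w|\le\sigma+1)\ge1/2$ holds for some finite $\sigma$, so $\varepsilon>0$.

For the Gaussian rule, put $h(w)=\mathbb E\psi_\tau(A(w+\sigma G))$. This function is odd. Differentiating the Gaussian density bounds its third derivative in any unit direction by $\sigma^{-3}\mathbb E|N^3-3N|\le\sqrt6\,\sigma^{-3}$. Hence $\|h(w)-Dh(0)w\|\le\|w\|^3/(\sqrt6\,\sigma^3)$. Set $w=Y-m$ and average. The linear term vanishes, and $\mathbb E\|Y-m\|^3\le2$. Finally, $\Pr(|N|\le1)>0.6$ gives the spread. □

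## 7 A lower bound at zero floor

At zero floor, relation (6) is unavailable, and uniform noise meets the constraint in any single direction. The remaining obstruction comes from imposing all directions on one nonnegative law.

**Proposition 8** (Dimension barrier). *There is a universal constant $K$ such that, for $\tau=0$, $\sigma\ge1$ and $d\ge K\sigma^2$, every rule of spread at most $\sigma$ has worst-case field at least $e^{-K\sigma^2}$.*

Appendix A.3 gives the proof. It projects to a dimension $n$ of order $\sigma^2$ and considers the averaged inverse moments $I_j$ of the distance from the surrogate to a point near the input. An analogue of (5), tested against a polynomial of degree $n$ on the sphere, forces $n^2I_3\le CI_1$ when the field is exponentially small in $n$. Jensen's inequality then gives $I_1\le C/n$. Small spread forces $I_1\ge c/(\sigma\sqrt n)$, and the two bounds conflict.

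*Proof of Theorem 1.* Proposition 7 gives the lower bounds for $\tau>0$. Proposition 8 gives $K\sigma^2\ge\min\{d,\log(1/\varepsilon)\}$ for $\tau=0$, including $\varepsilon=0$. For the upper bounds, use Proposition 3, Proposition 4 with $\lambda^2=2\log(2/\varepsilon)$, and Proposition 7 with $\sigma^3=2/\varepsilon$. Appendix A.1 makes the last two rules bounded and mean-preserving. This retains their spread bounds and adds at most $\varepsilon/2$ to the field. □

## 8 Scope and limitations

Our results assume bounded data, the linear Gaussian path and the differential limit. We do not analyze finite gaps, lagged teachers or convergence of training. A zero conditional field gives a zero parameter field for any deterministic network with an integrable parameter Jacobian. A nonzero conditional field may still be cancelled by projection onto a particular network.

The lower bounds are worst-case statements. The unfavorable data law depends on the rule and the condition, and its exact Jacobian may be small and nearly of rank one. This is why the constants do not improve as a positive floor decreases. Rules that read the model's Jacobian or estimate the data law are not covered.

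Exact preservation at zero floor requires a spread of order $\sqrt d$ times the data radius, which is large for images. We make no claim that these rules improve sample quality, and we have not optimized the constants.

## AI use statement

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

# A Proofs and assumptions

## A.1 Bounded and mean-preserving rules

**The exact rule.** Let $D$ be the least odd integer with $D\ge\max\{d,3\}$. We embed the data in $\mathbb R^D$, build the rule there, and keep the first $d$ coordinates. Projection preserves every property used in Proposition 3.

Write the rule of Proposition 2 in two stages. First draw $R$ and an independent sign $H$ with mean $1/2$. Then draw $\omega$ with density $1+Hy^\top\omega$. Since $\Pr(R>r)\le2D/r$, the event $R>r_0:=20D$ has probability at most $0.1$. We change the law of $(R,H)$ only on this event.

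Given $(R,H)=(r,h)$, the variable $\zeta=\theta^\top\omega$ has density proportional to

$$
(1-\zeta^2)^{(D-3)/2}\big(1+h(\theta^\top y)\zeta\big)\qquad\text{on }[-1,1].
$$

This is a polynomial because $D$ is odd. For $r>r_0$ and $|s|\le1$, the conditional mean of $\operatorname{sign}(\theta^\top W-s)$ is therefore a linear function of the bounded vector

$$
\Gamma(r,h)=\big(r^{-j},\,hr^{-j}\big)_{0\le j\le D-1}.
$$

Let $\bar\Gamma=\mathbb E[\Gamma(R,H)\mid R>r_0]$. Any tail law with the same mean of $\Gamma$ retains the premise of (2).

We claim that, for every real $a$, the point $(\bar\Gamma,a)$ lies in the convex hull of

$$
\{(\Gamma(r,h),\,hr):r>r_0,\ h=\pm1\}.
$$

Otherwise, proper separation gives a function $\ell^\top(\Gamma-\bar\Gamma)+\beta(hr-a)$ that is nonnegative and not identically zero on this set. Since $\Gamma$ is bounded and $hr$ is unbounded in both directions, $\beta=0$. The function is then continuous and nonnegative, and it has mean zero under the original tail law. That law has full support, so the function vanishes identically, a contradiction.

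We can thus choose a finitely supported tail law that preserves $\bar\Gamma$ and makes the overall mean of $HR$ equal to $D$. The new rule is bounded, and $\mathbb E_yW=\mathbb E[HR]\,y/D=y$. Its density inside radius $r_0$ is unchanged and positive. The law of $|\theta^\top\omega|$ is unaffected by the odd tilt and has mean at most $D^{-1/2}$. Hence

$$
\Pr\nolimits_y\big(|\theta^\top W|>5\sqrt D\big)\le0.1+\frac{2D\cdot D^{-1/2}}{5\sqrt D}=\frac12.
$$

The spread is at most $5\sqrt D+1\le10\sqrt d$.

**The approximate rules.** The rules in Propositions 4 and 7 meet their spread bounds with probability at least $0.6$, and their laws are tight uniformly in $y$. Put $\alpha=\varepsilon/10\le1/20$. Choose a radius that $\|W\|$ exceeds with probability at most $\alpha$ for every $y$. Let $W'$ equal $W$ inside this radius and zero outside it.

Output $W'$ with probability $1-\alpha$. Otherwise output the point $(y-(1-\alpha)\mathbb E_yW')/\alpha$. This rule is bounded and mean-preserving. It differs from the original with probability at most $2\alpha$. The spread bound therefore persists, and the field changes by at most $4\alpha\le\varepsilon/2$. □

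## A.2 Jacobians of exact maps

We prove Proposition 5. Constants in this subsection may depend on everything except the ripple width $\delta$.

**Heat-flow coordinates.** Put $\xi=x/t$ and $s=(1-t)/t$, and let $(\xi_0,s_0)$ correspond to $z$. For a smooth density $\rho$ compactly supported in the open unit ball, set $p(\xi,s)=\mathbb E\rho(\xi+sZ)$. The marginal flow becomes

$$
\frac{d\xi}{ds}=u(\xi,s):=-s\nabla\log p(\xi,s).
$$

The function $p$ is smooth on $\mathbb R^d\times\mathbb R$, so $u$ is smooth wherever $p>0$. This includes all $s>0$ and the set $U\times\{0\}$, where $U=\{\rho>0\}$. Also $\|u\|\le(\|\xi\|+1)/s$. The flow from $0$ to $s_0$ is therefore a diffeomorphism $\Psi$ from $U$ onto an open set.

Call $\rho$ *regular* if $\xi_0\in\Psi(U)$. In that case the exact map is smooth near $z$, and $A=D\Psi^{-1}(\xi_0)/(t(1-t))$ is invertible.

The continuity equation gives $p(\Psi(y),s_0)\det D\Psi(y)=\rho(y)$. Thus $\Psi(U)$ has full measure and is dense. Translating $\rho$ translates this set, so arbitrarily small translations make $\rho$ regular. The likelihood at $z$ is smooth and bounded above and below on the ball. Approximate $\pi$ by a smooth compactly supported density, divide by the likelihood, normalize, and translate slightly. This gives a regular density whose posterior is arbitrarily close to $\pi$.

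**One ripple.** Let $\rho$ be regular. Write $\xi(s)$ for the trajectory through $(\xi_0,s_0)$ and $y_0=\xi(0)$. Fix a symmetric matrix $S$ and an even $\chi\in C_c^\infty(\mathbb R^d)$ with $\nabla^2\chi(0)=-S$. Let $H=\eta\Delta\chi$, with $\eta>0$ small enough that $|H|\le1/4$. Set

$$
\rho_\delta(y)=\rho(y)+\rho(y_0)H\big((y-y_0)/\delta\big).
$$

For small $\delta$, this is a smooth probability density with $|\rho_\delta-\rho|\le\rho/2$. It tends to $\rho$ in $L^1$. We show that it is regular and that its matrix satisfies

$$
A_\delta\longrightarrow K_\eta A\quad(\delta\to0),\qquad K_\eta=I+\eta S+O(\eta^2), \tag{7}
$$

where $K_\eta$ depends only on $\chi$ and $\eta$.

Write $H_r=\mathbb EH(\cdot+rZ)$. Since $H$ is the Laplacian of a compactly supported smooth function, $\|\nabla^jH_r\|_\infty\le C(1+r)^{-3-j}$ for $j\le2$. The change in $p$ is $e_\delta(\xi,s)=\rho(y_0)H_{s/\delta}((\xi-y_0)/\delta)$, so

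$$
\|\nabla^je_\delta\|\le C\delta^3(\delta+s)^{-3-j}.
$$

The new velocity is $u-s\nabla g_\delta$, where $g_\delta=\log(1+e_\delta/p)$. Take a fixed compact tube around the trajectory on which $p$ is bounded below. On this tube,

$$
\|\nabla^2g_\delta\|\le C\delta^3(\delta+s)^{-5}. \tag{8}
$$

We have $\|\xi(s)-y_0\|\le Cs^2$, and evenness gives $\nabla e_\delta(y_0,s)=0$. Along the original trajectory it follows that

$$
\|\nabla g_\delta(\xi(s),s)\|\le C\delta^3(\delta+s)^{-3}. \tag{9}
$$

By (8), the Lipschitz constant of the new velocity on the tube has a bounded integral over $[0,s_0]$. By (9), the velocity change along the original trajectory has integral $O(\delta^2)$. Grönwall's inequality shows that the new trajectory $\xi_\delta$ from $(\xi_0,s_0)$ stays within $C\delta^2$ of $\xi$ down to $s=0$. In particular, $\rho_\delta$ is regular.

The new Jacobian is the propagator, from $s_0$ down to $0$, of the linear equation with coefficient

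$$
\nabla u(\xi_\delta(s),s)-s\nabla^2g_\delta(\xi_\delta(s),s).
$$

Propagators depend continuously on their coefficients in $L^1$. On $[\sqrt\delta,s_0]$, the second term tends to zero in $L^1$ by (8). The propagator over this interval therefore tends to the original Jacobian.

On $[0,\sqrt\delta]$, the first term tends to zero in $L^1$. Substitute $s=\delta r$ in the second. The resulting coefficient $-r\delta^2\nabla^2g_\delta(\xi_\delta(\delta r),\delta r)$ is dominated by $C(1+r)^{-4}$. For fixed $r$ we have $(\xi_\delta(\delta r)-y_0)/\delta\to0$, so it converges to

$$
-r\,\nabla^2\log(1+H_r)(0)=-\frac{r\,\nabla^2H_r(0)}{1+H_r(0)}.
$$

Let $K_\eta$ be the propagator of this coefficient from $r=\infty$ down to $0$. Dominated convergence gives the limit in (7). With $\chi_r=\mathbb E\chi(\cdot+rZ)$, the heat equation gives $rH_r=\eta\,\partial_r\chi_r$. Hence

$$
K_\eta=I+\int_0^\infty r\,\nabla^2H_r(0)\,dr+O(\eta^2)=I-\eta\nabla^2\chi(0)+O(\eta^2),
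$$

which completes (7).

**Iteration.** Suppose that $\Sigma$ is positive definite, and choose a symmetric $S$ with $e^{2S}=A^{-\top}\Sigma A^{-1}$. Apply $N$ ripples in succession with $\eta=1/N$, taking each width sufficiently small. The density changes arbitrarily little in $L^1$, and the final matrix is arbitrarily close to $K_{1/N}^NA$. As $N\to\infty$, this tends to $e^SA$, and $(e^SA)^\top e^SA=\Sigma$. A diagonal choice gives the required sequence and also covers singular $\Sigma$. □

## A.3 The dimension barrier

We prove Proposition 8. Let a rule have spread at most $\sigma\ge1$ and worst-case field $\varepsilon$ at zero floor. Let $n$ be the least odd integer exceeding $(7600\sigma)^2$. For large $K$, the assumption $d\ge K\sigma^2$ gives $n\le d$.

**Reduction to dimension $n$.** Given $y\in\mathbb R^n$ with $\|y\|\le1/2$, append $d-n$ coordinates drawn uniformly from a ball of radius $1/2$. Apply the rule and keep the first $n$ coordinates of the output, still denoted by $W$. The spread bound and the constraints of Corollary 6 are inherited.

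For fixed $\theta$, the law of $\theta^\top W$ under a uniform input has countably many atoms. Any atom under an absolutely continuous input is among them. Thus, for almost every $u$, every absolutely continuous $\pi$ on $\{\|y\|\le1/2\}$ with mean $u$ satisfies

$$
|\mathbb E_\pi\operatorname{sign}(\theta^\top(W-u))|\le\varepsilon. \tag{10}
$$

Let $q$ be a product of $n$ copies of a fixed smooth even density, rescaled to have support in $[-1/(8\sqrt n),1/(8\sqrt n)]$. Then $q$ is supported in the ball of radius $1/8$. Its derivatives of order $j\le3$ in unit directions have $L^1$ norm at most $Cn^j$.

**Centered weights.** Call a smooth signed function $M(y,u)$ *centered* if it is supported on $\|u\|\le1/8$, $\|y-u\|\le3/8$ and satisfies $\int(y-u)M(y,u)\,dy=0$ for every $u$.

For fixed $u$, the positive and negative parts of $M(\cdot,u)$ have the same first moment $\beta$ about $u$, and $\|\beta\|\le\frac3{16}\|M(\cdot,u)\|_1$. If $\beta\neq0$, add to each part a translate of $q$ with mass $4\|\beta\|$ and center $u-\beta/(4\|\beta\|)$. Both resulting measures have zero first moment about $u$, and their masses sum to at most $3\|M(\cdot,u)\|_1$. Applying (10) to each and integrating over $u$ gives

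$$
\left|\iint M(y,u)\,\mathbb E_y\operatorname{sign}(\theta^\top(W-u))\,dy\,du\right|\le3\varepsilon\|M\|_1. \tag{11}
$$

**Polynomial tests.** Write $r=\|w\|$ and $\omega=w/r$. Call $h(w)$ a *test* if it is an odd polynomial in $\omega$ of degree at most $n$ with $|h|\le1$.

We use the eigenvalues of the hemispherical transform (Groemer, 1996, Section 3.4). If $\mathcal Y$ is a spherical harmonic of degree $2j+1$ and $\theta$ is uniform on the sphere in $\mathbb R^n$, then

$$
\mathbb E_\theta[\mathcal Y(\theta)\operatorname{sign}(\theta^\top\omega)]=\lambda_j\mathcal Y(\omega),\qquad\lambda_j=(-1)^j\,\mathbb E|\theta_1|\prod_{i=1}^j\frac{2i-1}{n+2i-1}.
$$

For $2j+1\le n$, the product is at least $j!/(2n)^j\ge e^{-2n}$. Also $\mathbb E|\theta_1|\ge1/n$. Every test therefore has the form $\mathbb E_\theta[k(\theta)\operatorname{sign}(\theta^\top w)]$ with $\|k\|_{L^1}\le\|k\|_{L^2}\le ne^{2n}$. By (11), every test $h$ and centered weight $M$ satisfy

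$$
\left|\iint M(y,u)\,\mathbb E_yh(W-u)\,dy\,du\right|\le3ne^{2n}\varepsilon\|M\|_1. \tag{12}
$$

**Two moment relations.** For a unit vector $\mathbf e$ and $i\in\{-1,0,1\}$, define probability averages

$$
N_i(y,u)=q(u)\,q(y-u-i\mathbf e/4),\qquad\langle F\rangle_i=\iint N_i(y,u)\,\mathbb E_yF(W-u)\,dy\,du.
$$

The average $\langle\cdot\rangle_0$ does not depend on $\mathbf e$. Derivatives of a test of order $j\le3$ are $O(r^{-j})$. Since $n\ge5$, they are locally integrable and agree with its weak derivatives. Integration by parts in $u$, with $y$ and $W$ fixed, gives

$$
\langle\partial^\alpha h\rangle_i=\iint\partial_u^\alpha N_i(y,u)\;\mathbb E_yh(W-u)\,dy\,du,\qquad|\alpha|\le3. \tag{13}
$$

This step uses no regularity of the rule. Each derivative of $N_i$ of order at most three in unit directions has $L^1$ norm at most $Cn^3$. Put $\eta=Cn^4e^{2n}\varepsilon$, with $C$ large enough for the next two estimates.

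Let $\zeta=\mathbf e^\top\omega$ and $P=\zeta^{n-3}\ge0$. Euler's identity for homogeneous functions gives

$$
\frac Pr=\frac{\sum_i\partial_i(\omega_iP)}{n-1},\qquad\frac P{r^3}=\frac{\sum_{i,j,k}\partial_i\partial_j\partial_k(\omega_i\omega_j\omega_kP)}{(n-1)(n-2)(n-3)}.
$$

The functions being differentiated are tests. For every $u$, the weight $N_1+N_{-1}-2N_0$ has zero mass and zero first moment in $y$. All its $u$-derivatives are therefore centered, and (12) and (13) give

$$
\langle P/r^j\rangle_1+\langle P/r^j\rangle_{-1}\le2\langle P/r^j\rangle_0+\eta,\qquad j=1,3. \tag{14}
$$

Next let $\partial_{\mathbf e}$ denote the derivative in direction $\mathbf e$, taken in $u$ when applied to a weight. Direct differentiation gives

$$
\int(y-u)\,\partial_{\mathbf e}^3N_0\,dy=3\mathbf e\,\partial_{\mathbf e}^2q(u),\qquad\int(y-u)\,\partial_{\mathbf e}^2(N_1-N_{-1})\,dy=\tfrac12\mathbf e\,\partial_{\mathbf e}^2q(u).
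$$

Thus $\partial_{\mathbf e}^3N_0-6\partial_{\mathbf e}^2(N_1-N_{-1})$ is centered. For the test $h=\zeta^n$, we obtain

$$
\langle\partial_{\mathbf e}^3h\rangle_0\le6\big(\langle\partial_{\mathbf e}^2h\rangle_1-\langle\partial_{\mathbf e}^2h\rangle_{-1}\big)+\eta. \tag{15}
$$

**Averaging over directions.** Since $\partial_{\mathbf e}\zeta=(1-\zeta^2)/r$ and $\partial_{\mathbf e}r=\zeta$,

$$
\partial_{\mathbf e}^2h=\frac{Q(\zeta)}{r^2},\qquad\partial_{\mathbf e}^3h=\frac{(1-\zeta^2)Q'(\zeta)-2\zeta Q(\zeta)}{r^3},
$$

where $Q(\zeta)=n\zeta^{n-2}(1-\zeta^2)[(n-1)-(n+2)\zeta^2]$. In particular, $|Q|\le n^2P$.

Now take $\mathbf e$ uniform on the sphere. For fixed $\omega$, the density of $\zeta$ is proportional to $(1-\zeta^2)^{(n-3)/2}$. Integration by parts gives

$$
\mathbb E[(1-\zeta^2)Q']=(n-1)\,\mathbb E[\zeta Q],\qquad\mathbb E\zeta^{j+2}=\frac{j+1}{n+j}\,\mathbb E\zeta^j.
$$

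Put $a=\mathbb E\zeta^{n-3}$. The product estimate used for $\lambda_j$ also gives $a\ge e^{-2n}$. The two identities yield

$$
r^3\,\mathbb E_{\mathbf e}\,\partial_{\mathbf e}^3h=(n-3)\,\mathbb E[\zeta Q]=a\,\frac{n(n-1)(n-2)(n-3)(n^2-3n-1)}{(2n-3)(2n-1)(2n+1)}\ge\frac{an^3}{100}.
$$

Let $I_j=\langle r^{-j}\rangle_0$, which is finite and positive for $j=1,3$. Average (15) over $\mathbf e$ and use $|Q|\le n^2P$. Apply Cauchy–Schwarz to $P/r^2=\sqrt{P/r}\,\sqrt{P/r^3}$, followed by (14). The result is

$$
\frac{an^3}{100}\,I_3\le6n^2\sqrt{(2aI_1+\eta)(2aI_3+\eta)}+\eta. \tag{16}
$$

**Conclusion.** Under $\langle\cdot\rangle_0$ we have $\|y-u\|\le1/8$. The event $|\theta^\top(W-u)|\le2\sigma$ thus has probability at least $1/2$ for every unit $\theta$. A coordinate of a uniform unit vector has density at most $\sqrt{n/(2\pi)}$, so $\Pr_\theta(|\theta^\top w|\le2\sigma)\le2\sigma\sqrt n/\|w\|$. Averaging over $\theta$ and applying Jensen's inequality give

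$$
I_1\ge\frac1{4\sigma\sqrt n}\ge\frac1n,\qquad I_3\ge I_1^3\ge n^{-3}. \tag{17}
$$

Suppose that $\eta\le an^{-3}$. Then $\eta\le a\min\{I_1,I_3\}$, and the right side of (16) is at most $19an^2\sqrt{I_1I_3}$. It follows that

$$
nI_1\le n\sqrt{I_3/I_1}\le1900.
$$

By (17), this forces $\sqrt n\le7600\sigma$, contrary to the choice of $n$. Hence $\eta>an^{-3}$, which gives $\varepsilon\ge c\,n^{-7}e^{-4n}$. Since $n\le C\sigma^2$ and $\sigma\ge1$, we conclude that $\varepsilon\ge e^{-K\sigma^2}$ for a universal $K$. □
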